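# Limits to Explicit Solutions of a Government Debt Reduction Problem: the Case of Polynomial GDP Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceci and Semerari solved in closed form a stochastic control problem for the debt-to-GDP ratio, with a power cost of debt and a linear cost of fiscal policy, when GDP growth responds linearly to the policy. We determine how far this extends to polynomial responses. Under their standing assumptions, for every polynomial of degree at least two and every discount rate outside a bounded countable set, there are two possibilities, separated by an elementary inequality. Either the problem reduces to the linear one, or there is a nonempty open set of debt levels on which neither the value function nor the optimal policy has a closed form, even locally. Closed form here means obtainable by finitely many steps, each solving an algebraic equation, a first-order algebraic differential equation, or a linear differential equation of any order. For concave quadratic responses we list the exceptional discount rates explicitly.

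## 1. Introduction

Stochastic control models of sovereign debt are valued largely for the formulas they produce. Cadenillas and Huamán-Aguilar [2] obtained an explicit optimal debt ceiling. Ferrari [7] introduced inflation, and Ferrari and Rodosthenous [8] allowed both austerity and expansion in a regime-switching economy. In these works fiscal policy does not affect output. Brachetta and Ceci [1] let the GDP growth rate be a general function $g(u)$ of the surplus-to-debt ratio $u$. When the cost increases with debt and does not depend on $u$, their optimal policy is independent of the debt level. Ceci and Semerari [4] added a fiscal cost $ku$. They formulated the problem for general $g$ and solved it for linear $g$, where the optimal policy is constant or of threshold type and the value function is piecewise a sum of powers.

A linear response gives a large consolidation the same marginal effect on growth as a small one. The natural next step is a quadratic or polynomial $g$, and one might expect Bessel or hypergeometric functions to replace the powers. We prove that this does not happen. Theorem 3.7 is a lower bound on the complexity of the solution. For polynomial $g$ of degree at least two, and outside a bounded countable set of discount rates, the value function has no closed form wherever the optimal policy is interior. Our notion of closed form includes elementary functions, iterated integrals, the special functions defined by linear differential equations, and Pfaffian functions. If the optimal policy is nowhere interior, the problem is the one solved in [4], with $g$ replaced by its chord.

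The framework comes from the irreducibility theory of the Painlevé equations, due to Nishioka [12] and Umemura [14]. There one first excludes invariant algebraic curves over arbitrary differential fields, and then excludes algebraic solutions; see [3] for a Galois-theoretic approach. The closest result in method is that of Freitag, Jaoui, Marker and Nagloo [10, Theorem 3.1], who use a residue to treat the autonomous equations $w''=w'f(w)$. The passage from the absence of invariant curves to non-Pfaffian solutions is in [9] and [10, Theorem 4.5]. Excluding a curve by a sum of local indices goes back at least to Lins Neto [11]. Our equation is not autonomous, and the results on generic equations in [6] do not cover its special form. The new ingredient is a differential form whose residues, for large discount rates, all respond with the same sign to the cost of debt. In control theory, a dichotomy of similar shape was recently obtained for Witsenhausen's two-stage problem [16]. We know of no earlier result of this kind for debt management.

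Section 2 sets up the model, defines closed forms and identifies the responses that reduce to the linear case. Section 3 proves the main theorem. Section 4 applies it to quadratic responses and to the calibrations of [4]. Three lemmas are proved in the Appendix.

## 2. Model Framework and Problem Formulation

Fix positive constants $r,\sigma,k,C,U_1,U_2$ and $m\ge1$. Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions, and let $\mathcal U$ be the set of predictable processes with values in $[-U_1,U_2]$. As in [4], the debt-to-GDP ratio and the value function are given by
$$dX_t=X_t\big[(r-g(u_t)-u_t)\,dt+\sigma\,dW_t\big],\qquad X_0=x>0,$$
$$v(x)=\inf_{u\in\mathcal U}\mathbb E\int_0^\infty e^{-\lambda t}\big(CX_t^m+ku_t\big)\,dt .$$
The following assumption is in force throughout. Its condition on $\lambda$ is that of [4].

**Assumption 2.1.** The function $g$ is continuous on $[-U_1,U_2]$, it is bounded below there by a constant $\bar g_1<0$, and
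$$\lambda>\lambda_m:=m(r-\bar g_1+U_1)+\tfrac12m(m-1)\sigma^2 .$$

We put $y=\log x$, $D=d/dy$, $V(y)=v(e^y)$ and
$$B(u)=\frac{2}{\sigma^2}\Big(r-\frac{\sigma^2}2-g(u)-u\Big),\quad \ell=\frac{2\lambda}{\sigma^2},\quad \kappa=\frac{2k}{\sigma^2},\quad z=\frac{2C}{\sigma^2}e^{my}.$$
The Hamilton-Jacobi-Bellman (HJB) equation becomes
$$D^2V+\mathcal H(DV)-\ell V+z=0,\qquad \mathcal H(p)=\min_{u\in[-U_1,U_2]}\{B(u)p+\kappa u\},\tag{2.1}$$
and Assumption 2.1 gives
$$m^2+mB(u)<\ell\qquad\text{for all }u\in[-U_1,U_2].\tag{2.2}$$

From [4] we use only the verification theorem [4, Theorem 3.1]. It states that a $C^2$ solution of (2.1) bounded in absolute value by a multiple of $1+e^{my}$ equals $V$, and that any measurable minimizer $u^*(y)$ in $\mathcal H(DV(y))$ is an optimal feedback. The feedback equation for $\log X$ has bounded measurable drift and constant noise, so it has a strong solution [17].

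**Proposition 2.2.** *The function $V$ is a $C^2$ solution of (2.1). Its derivative is nonnegative and takes every value in $(0,\infty)$.*

*Proof.* The constant $-\kappa U_1/\ell$ is a lower solution of (2.1). By (2.2), $z/(\ell-m^2-mB(0))$ is a positive upper solution. Since $\mathcal H$ is Lipschitz, the method of lower and upper solutions [5] gives a solution between them on each interval $[-n,n]$. The mean value theorem and Gronwall's lemma bound the derivatives locally uniformly in $n$. A subsequence therefore converges locally in $C^2$ to a solution on $\mathbb R$, which equals $V$ by verification.

For a fixed control, $X_t$ increases with $x$, so $DV\ge0$. Since $V$ is bounded near $-\infty$, we have $\inf DV=0$. The bound $X_t\ge x\exp(\frac12\sigma^2t\min B+\sigma W_t)$ shows that $V$ grows exponentially at $+\infty$, so $\sup DV=\infty$. ∎

For a disc $\Delta\subset\mathbb C$, let $\mathcal M(\Delta)$ be the field of meromorphic functions on $\Delta$. A differential subfield is a subfield closed under $D$.

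**Definition 2.3 (Closed form).** A function *has a closed form near* $y_0\in\mathbb R$ if there are a disc $\Delta$ centred at $y_0$ and differential fields
$$\mathbb C=K_0\subset K_1\subset\dots\subset K_T\subset\mathcal M(\Delta)$$
such that the function agrees near $y_0$ with an element of $K_T$, and each $K_{i+1}$ is generated over $K_i$ by a function $\phi$ and its derivatives, where $\phi$ solves either

(a) a nontrivial polynomial equation $Q(\phi,D\phi)=0$ with coefficients in $K_i$, or

(b) a nontrivial homogeneous linear differential equation, of any order, with coefficients in $K_i$.

**Remark 2.4.** Steps (a) give algebraic functions, exponentials, logarithms, integrals, Lambert's function, elliptic functions and all Pfaffian functions. Steps (b) give Airy, Bessel, Kummer and hypergeometric functions, among others. The class is closed under composition, because a tower can be pulled back along the inner function. In particular it does not matter whether $x$ or $y$ is the variable. All complex constants are allowed, so thresholds and coefficients defined by transcendental equations cause no difficulty.

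Define the *interior region* $\mathcal I$ as the open set of those $y$ for which neither $-U_1$ nor $U_2$ attains the minimum in $\mathcal H(DV(y))$. Let
$$\bar\alpha=\frac{g(-U_1)-g(U_2)}{U_1+U_2}$$
be the multiplier of the chord of $g$, and consider the condition
$$g(u)\le g(-U_1)-\min\{\bar\alpha,1\}\,(u+U_1)\qquad\text{for all }u\in[-U_1,U_2].\tag{2.3}$$

**Proposition 2.5.** *If (2.3) holds, then $\mathcal I$ is empty and $v$ is the value function of the linear model in which $g$ is replaced by its chord. On each of at most two intervals covering $(0,\infty)$, it is a linear combination of powers of $x$. If (2.3) fails, then $\mathcal I$ is nonempty.*

*Proof.* For $p>0$, minimizing $B(u)p+\kappa u$ amounts to maximizing $g(u)+\theta u$, where $\theta=1-k/p$ ranges over $(-\infty,1)$.

Suppose that (2.3) holds. If $\bar\alpha\le1$, then $g$ lies below its chord and an endpoint is a maximizer. If $\bar\alpha>1$, then $-U_1$ is a maximizer. Thus $\mathcal I$ is empty, and $g$ and its chord give the same $\mathcal H$ on $[0,\infty)$. By verification they have the same value function. In the linear model $\log X_t$ is affine in $(y,u)$ and the cost is jointly convex, so $DV$ is nondecreasing. Hence (2.1) is linear with constant coefficients on each of at most two intervals. Its characteristic roots there are real, distinct and, by (2.2), different from $m$. This gives the stated form.

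If (2.3) fails, then for $\theta=\min\{\bar\alpha,1\}$ some $u$ satisfies
$$g(u)+\theta u>g(-U_1)-\theta U_1\ge g(U_2)+\theta U_2 .$$
For slightly smaller $\theta$, neither endpoint is a maximizer. By Proposition 2.2, $DV$ takes the corresponding value $k/(1-\theta)$. ∎

## 3. The Hamilton-Jacobi-Bellman equation

From now on $g$ is a real polynomial of degree $N\ge2$, and therefore so is $B$. On $\mathcal I$ the first-order condition holds, and (2.1) becomes
$$DV=p,\qquad p\,B'(u)=-\kappa,\qquad Dp+H=\ell V-z,\tag{3.1}$$
where
$$H=pB(u)+\kappa u=\kappa\big(u-B(u)/B'(u)\big).$$
In Lemmas 3.3 and 3.4 and Propositions 3.5 and 3.6, $(V,p,u)$ denotes an arbitrary complex solution of (3.1).

As rational functions of $u$, the quantities $p$ and $H$ have the following properties.

- As $u\to\infty$, $p$ vanishes to order $N-1$ and $H\sim\kappa(1-1/N)u$.
- At a critical point $c\in\mathbb C$ of $B$, $p$ has a pole and $H=B(c)p+\kappa c+o(1)$.
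- At all other points, $p$, $1/p$ and $H$ are finite.

To each critical point $c$ we attach the polynomial
$$\chi_c(s)=s^2+B(c)s-\ell .$$
We call its roots *exponents*. For an exponent $\gamma$, the other root of the same polynomial is $\gamma^*=-\ell/\gamma$.

**Definition 3.1.** The discount rate is *non-resonant* if the following conditions hold.

**(N1)** Every exponent satisfies $\gamma\ne\gamma^*$ and $\gamma+j(\gamma^*-\gamma)\ne m$ for all integers $j\ge0$.

**(N2)** No nontrivial combination of $1/\ell$ and the numbers $1/(\ell+m\gamma)$, with nonnegative integer coefficients, vanishes.

**(N3)** No exponent equals $-qm$ with $q$ rational and $0<q\le N-1$.

Under (N1), $\ell+m\gamma=\gamma(m-\gamma^*)\ne0$, so (N2) makes sense. With $M=(N-1)m$, set
$$\lambda_*=\frac{\sigma^2}{2}\max_c\Big\{M^2+M\,|\mathrm{Re}\,B(c)|+\tfrac14(\mathrm{Im}\,B(c))^2\Big\}.$$

**Lemma 3.2.** *The set $\Lambda$ of resonant discount rates is countable and contained in $(0,\lambda_*]$. It depends only on $r,\sigma,m$ and $g$.*

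*Proof.* See Appendix A. ∎

A first-order equation satisfied by $V$ describes an algebraic curve carried along by (3.1), and we now set up the study of such curves. Let $\overline{\mathcal M}$ be an algebraic closure of $\mathcal M(\Delta)$. The derivation $D$ extends uniquely to it, and the constants remain $\mathbb C$. Let $(V,p,u)$ solve (3.1) in $\overline{\mathcal M}$. Let $K\supset\mathbb C$ be an algebraically closed differential subfield such that
$$F=K(z,V,u)$$
has transcendence degree one over $K$. By (3.1), $F$ is closed under $D$. It is the function field of a smooth projective curve over $K$.

At a point $P$ of this curve, choose a local parameter $\tau$, so that $F\subset K((\tau))$. The symbols $\operatorname{ord}$, $O$ and $o$ refer to this expansion, and $\phi(P)\in K\cup\{\infty\}$ is the value of $\phi$ at $P$. We have
$$D=\delta+(D\tau)\,\partial_\tau,\tag{3.2}$$
where $\delta$ applies $D$ to the coefficients. Indeed, both sides are derivations agreeing on $K(\tau)$, and $F$ is algebraic over $K(\tau)$.

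We call $P$ *fixed* if $\operatorname{ord}D\tau\ge1$, and *moving* otherwise. Differentials are taken over $K$, so $d$ vanishes on $K$. The residue theorem [13, Chapter II] states that the residues of a form $\phi\,d\psi$, with $\phi,\psi\in F$, sum to zero.

**Lemma 3.3.** *Suppose that $z$ is finite at $P$.*

*(i) If $P$ is moving, then $V$ and $p$ are finite at $P$, and the forms $d\tau/(p\,D\tau)$ and $dV/p$ are regular at $P$.*

*(ii) If $P$ is fixed and $V$ is finite at $P$, then $p(P)\ne0,\infty$.*

*(iii) If $P$ is fixed and $V$ has a pole of order $n$ there, then $P$ is of one of two types.*

- *Type I: $u(P)=c$ is a critical point, and $\rho=(p/V)(P)$ is finite, nonzero and satisfies $D\rho+\chi_c(\rho)=0$.*
- *Type II: $u$ has a pole of order $n$.*

*Proof.* See Appendix A. ∎

The central object of the proof is the form
$$\omega=(\ell V-z)\,\frac{dV}{p}.$$

**Lemma 3.4.** *Suppose that $z\in K$ and that (N1) holds. Let $P$ be a pole of $V$ of order $n$.*

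*(i) If $P$ is of type I, then $\operatorname{Res}_P(dV/p)=-n/\rho$. If moreover $\rho=\gamma$ is a root of $\chi_c$, then*
$$\operatorname{Res}_P\omega=\frac{nm}{\ell+m\gamma}\,z+E,$$
*where $E$ is a finite $\mathbb C$-linear combination of exponentials $e^{sy}$ with $s\ne m$.*

*(ii) If $P$ is of type II, then $\operatorname{Res}_P(dV/p)\in\mathbb C$ and*
$$\operatorname{Res}_P\omega\in\frac{(N-1)^2nm}{\ell}\,z+\mathbb C .$$

*Proof.* See Appendix A. ∎

The first consequence is that (3.1) cannot be reduced to first order over any coefficient field.

**Proposition 3.5.** *Assume (N1) and (N2). Let $K\subset\overline{\mathcal M}$ be an algebraically closed differential field containing $\mathbb C(z)$. If $(V,p,u)$ solves (3.1) and $K(V,p)$ has transcendence degree at most one over $K$, then $V\in K$.*

*Proof.* Suppose that $V\notin K$. Since $u$ is algebraic over $\mathbb C(p)$, the field $F$ has transcendence degree one, and $V$ has at least one pole. By Lemma 3.3, the forms $dV/p$ and $\omega$ are regular away from the poles of $V$. Write $n_P$ for the order of such a pole.

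The residue theorem for $dV/p$ gives
$$\sum_{P\text{ of type I}}\frac{n_P}{\rho_P}\in\mathbb C.\tag{3.3}$$
Suppose that some $\rho=\rho_P$ is not a root of the corresponding $\chi_c$. Its Riccati equation then gives
$$\frac{\rho-\gamma}{\rho-\gamma^*}=A\,e^{(\gamma^*-\gamma)y},\qquad A\in\mathbb C\setminus\{0\}.$$
So every $\rho_P$ is a meromorphic function of $y\in\mathbb C$, and this one vanishes where the right side equals $\gamma/\gamma^*$. At a zero of any $\rho_P$, the Riccati equation gives $D\rho_P=\ell$. Thus $1/\rho_P$ has a simple pole there with residue $1/\ell>0$. Such poles cannot cancel, which contradicts (3.3). Hence each $\rho_P$ is an exponent $\gamma_P$.

Now apply the residue theorem to $\omega$. Distinct exponentials are linearly independent, so the coefficient of $e^{my}$ in the sum of the residues vanishes. By Lemma 3.4,
$$\sum_{P\text{ of type I}}\frac{n_P}{\ell+m\gamma_P}+\frac{(N-1)^2}{\ell}\sum_{P\text{ of type II}}n_P=0 .$$
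This contradicts (N2). ∎

**Proposition 3.6.** *Assume (N3). Then (3.1) has no solution with $V$ algebraic over $\mathbb C(z)$.*

*Proof.* Suppose that there is one, and take $K=\mathbb C$. Then
$$dy:=\frac{dz}{mz}=\frac{d\tau}{D\tau}.$$
Points where $z\ne0,\infty$ are moving. By Lemma 3.3(i), the forms
$$\omega_1=\frac{z^{1-N}\,dy}{p},\qquad \omega_2=\frac{V\,dy}{p}$$
are regular at those points.

The zeros and poles of $z$ are fixed. There $dy$ has a simple pole with residue $(\operatorname{ord}z)/m$. If $V$ is finite at such a point, then $p$ and $Dp$ vanish there. If $V$ has a pole, then
$$(p/V)(P)=m\,\frac{\operatorname{ord}V}{\operatorname{ord}z}\neq0.\tag{3.4}$$

Consider a zero of $z$. By Lemma 3.3(ii), $V$ must have a pole, and (3.4) shows that it is of type I. The number (3.4) is thus an exponent and a negative rational multiple of $m$. By (N3) it is smaller than $-(N-1)m$. Hence $z^{1-N}/p$ vanishes and $\omega_1$ is regular.

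Consider a pole of $z$. If $V$ has a pole there, so does $p$, and $\omega_1$ is regular. If $V$ is finite, (3.1) gives $(H/z)(P)=-1$, and so $(u/z)(P)=-N/((N-1)\kappa)$. Therefore $z^{1-N}/p$ takes a nonzero value $A$ that does not depend on $P$. The residue of $\omega_1$ is $A(\operatorname{ord}z)/m$, a negative multiple of $A$. The residue theorem shows that no such point exists.

Thus $V$ has a pole at every zero and every pole of $z$. By (3.4), the residue of $\omega_2$ at each of them is
$$\frac{(\operatorname{ord}z)^2}{m^2\operatorname{ord}V}<0 .$$
This contradicts the residue theorem. ∎

We return to the value function and state the main result.

**Theorem 3.7.** *Let $g$ be a polynomial of degree at least two, let Assumption 2.1 hold, and let $\lambda\notin\Lambda$. The last condition is automatic if $\lambda>\lambda_*$.*

*(i) If (2.3) holds, then $v$ is the value function of the linear model given by the chord of $g$.*

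*(ii) If (2.3) fails, then $\mathcal I$ is a nonempty open set, and neither $V$ nor the optimal feedback $u^*$ has a closed form near any point of $\mathcal I$.*

*Proof.* By Proposition 2.5, only the claim about closed forms remains. If $u^*$ has a closed form near a point of $\mathcal I$, then so do $DV=-\kappa/B'(u^*)$ and its primitive $V$. Suppose therefore that $V\in K_T$, for a tower as in Definition 2.3.

*Step 1: $V$ gives a solution of (3.1).* The function $p=DV$ is not constant. Otherwise $V$ would be affine and, by (2.1), $\ell V-z$ would be constant. We may pass to a smaller disc $\Delta$ with real centre such that:

- $\Delta\cap\mathbb R\subset\mathcal I$;
- $V$ and the coefficients of the linear equations of the tower, written in monic form, are holomorphic;
- the equation $pB'(u)=-\kappa$ has $N-1$ distinct holomorphic roots $u_j$.

At each real point of $\Delta$, one of these roots is the minimizer in (2.1). The product of the holomorphic functions $Dp+H(u_j)-\ell V+z$ therefore vanishes on a segment, and one factor vanishes identically.

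*Step 2: descent along the tower.* Let $\overline K_i$ be the algebraic closure of $K_i(z)$ in $\overline{\mathcal M}$. We claim that $V\in\overline K_{i+1}$ implies $V\in\overline K_i$. A step of type (a) has transcendence degree at most one, so in that case the claim is Proposition 3.5.

For a step of type (b), let $L$ be generated over $\overline K_i$ by all solutions of the linear equation in $\mathcal M(\Delta)$ and their derivatives. This is a Picard–Vessiot extension, and $V$ and $p$ are algebraic over $L$. We use the following facts from [15, Chapter 1]. The Galois group $G$ is a linear algebraic group over $\mathbb C$ with fixed field $\overline K_i$, and it is connected because $\overline K_i$ is algebraically closed. For a connected closed subgroup $\Gamma$, the fixed field $L^\Gamma$ is a differential field, it is algebraically closed in $L$, and $\operatorname{trdeg}(L/L^\Gamma)=\dim\Gamma$.

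Let $\Gamma$ be connected and one-dimensional. Proposition 3.5, applied to the algebraic closure of $L^\Gamma$, shows that $V$ is algebraic over $L^\Gamma$. The coefficients of the minimal polynomial of $V$ over $L$ are then algebraic over $L^\Gamma$, so they lie in $L^\Gamma$. Such subgroups $\Gamma$ generate $G$: every semisimple element lies in a torus, and every nontrivial unipotent element lies in a copy of the additive group. Hence the coefficients lie in $\overline K_i$, and $V\in\overline K_i$.

*Step 3: conclusion.* By induction, $V$ is algebraic over $\mathbb C(z)$. This contradicts Proposition 3.6. ∎

**Remark 3.8.** We comment on the hypotheses.

1. The fiscal cost introduced in [4] is essential. If $k=0$, a constant policy minimizing $B$ is optimal, and $v$ is a multiple of $x^m$ for every $g$.
2. Some restriction on $g$ is needed. If $g$ is concave and piecewise linear, then $V$ is convex and $\mathcal H$ is piecewise linear. As in Proposition 2.5, $v$ is then piecewise a sum of powers, whether or not (2.3) holds.
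3. Condition (N3) cannot be dropped from Proposition 3.6. Suppose that $B(u)-B(c)$ is a multiple of $(u-c)^N$ and that $\chi_c(-M)=0$. Then
$$u=c-\frac{Nz}{(N-1)\kappa},\qquad p=-\frac{\kappa}{B'(u)},\qquad V=\frac{\kappa c}{\ell}-\frac pM$$
solves (3.1). For $N=2$ and $B(c)\le0$, this happens at $\lambda=\lambda_*$.

## 4. Numerics

The simplest departure from the linear model is
$$g(u)=g_0-\alpha u-\eta u^2,\qquad\eta>0,$$
under which each additional unit of austerity costs more growth than the previous one. The optimal feedback is the projection onto $[-U_1,U_2]$ of
$$\frac1{2\eta}\Big(1-\alpha-\frac{k}{xv'(x)}\Big).$$
Put
$$\mu_0=r-g_0-\frac{\sigma^2}2-\frac{(1-\alpha)^2}{4\eta},\qquad\text{so that}\qquad\lambda_*=\tfrac12\sigma^2m^2+m|\mu_0| .$$

**Corollary 4.1.** *Let Assumption 2.1 hold for this $g$. If $\alpha\ge1+2\eta U_1$, the constant policy $-U_1$ is optimal. Otherwise $\mathcal I$ is nonempty, and $V$ has no closed form near any point of $\mathcal I$, except possibly when*
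$$\lambda=\tfrac12\sigma^2m^2q^2-\mu_0mq\qquad\text{for some rational }q\in(0,1].\tag{4.1}$$
*Even under (4.1), any such closed form must be an algebraic function of $x^m$.*

*Proof.* By strict concavity, (2.3) is equivalent to $g'(-U_1)\le-1$, that is, to $\alpha\ge1+2\eta U_1$. In that case $-U_1$ always attains the minimum in (2.1).

The only critical value of $B$ is its minimum $2\mu_0/\sigma^2\le B(0)$. By (2.2), the exponents satisfy $\gamma_-<0<m<\gamma_+$. Each number $\gamma+j(\gamma^*-\gamma)$ is at least $\gamma_+$ or at most $\gamma_-$, so (N1) holds. Also $\ell+m\gamma_+>0$ and $\ell+m\gamma_-=\ell(1-m/\gamma_+)>0$, so (N2) holds. Steps 1 and 2 of the proof of Theorem 3.7 use only these two conditions. Finally, (N3) fails exactly under (4.1). ∎

We take the three main calibrations of [4], in which $U_1=U_2=1$, $\alpha=0.5$, $m=2$ and $\lambda=8$. We add the curvature $\eta=0.25$ and choose $\bar g_1=\min g$.

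| Economy | $r$ | $g_0$ | $\sigma$ | $\mu_0$ | $\lambda_*$ | $\lambda_m$ |
|---|---|---|---|---|---|---|
| Baseline | 0.10 | 0.020 | 0.25 | −0.20125 | 0.5275 | 3.7225 |
| Strong | 0.04 | 0.030 | 0.20 | −0.26 | 0.60 | 3.56 |
| Weak | 0.29 | 0.005 | 0.60 | −0.145 | 1.01 | 4.43 |

These values have the following consequences.

1. In all three economies $\lambda_*<\lambda_m$, so no admissible discount rate is exceptional. The conclusion holds for all $k,C>0$.
2. The optimal policy is $\max\{-1,\,1-2k/(xv'(x))\}$. The jump from maximal deficit to maximal surplus is replaced by a gradual adjustment on $\{xv'(x)>k\}$. This adjustment has no closed form on any interval.
3. Keep the baseline with $\lambda=8$ and let $\eta$ vary. Assumption 2.1 holds for $0<\eta\le2.38$, and $\lambda>\lambda_*$ for $\eta\ge0.016$ in that range. For smaller $\eta$, (4.1) holds for only countably many values. Arbitrarily small curvature therefore destroys the closed form.

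## 5. Conclusions

Among polynomial GDP responses, and outside a bounded countable set of discount rates, the explicit solution of Ceci and Semerari extends as far as inequality (2.3) and no further. Beyond that inequality the optimal policy is interior on an open set, where no finite combination of integrals, first-order equations and linear equations describes it. A modeller who wants both nonlinear multipliers and such formulas should use concave piecewise linear responses.

We have not decided whether a value function can have a closed form at a resonant discount rate. Also, Definition 2.3 does not cover every representation: infinite series and general parametric formulas are not excluded by our theorem.

## Appendix A. Proofs of Lemmas 3.2, 3.3 and 3.4

*Proof of Lemma 3.2.* Let $\lambda>\lambda_*$. For $s=s_1+is_2$ with $|s_1|\le M$,
$$\mathrm{Re}\,\chi_c(s)=s_1^2+s_1\mathrm{Re}\,B(c)-s_2^2-s_2\mathrm{Im}\,B(c)-\ell\le\frac{2(\lambda_*-\lambda)}{\sigma^2}<0 .$$
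So every exponent has $|\mathrm{Re}\,\gamma|>M\ge m$, which gives (N3). Since $\gamma\gamma^*=-\ell$, the real parts of $\gamma$ and $\gamma^*$ have opposite signs. Each $\gamma+j(\gamma^*-\gamma)$ then has real part outside $[-M,M]$, which gives (N1). Finally, $\ell+m\gamma=\ell(1-m/\gamma^*)$ has positive real part, and so does its reciprocal. This gives (N2).

After clearing denominators, each failure of (N1)–(N3) is one of countably many polynomial equations between $\ell$ and roots of specified polynomials $\chi_c$. Multiply the left side of such an equation over all choices of those roots. The product is symmetric in each pair of roots, so it is a polynomial in $\ell$. By the first paragraph it does not vanish for $\lambda>\lambda_*$. It therefore has finitely many zeros. ∎

*Proof of Lemma 3.3.* (i) Put $\epsilon=1-\operatorname{ord}D\tau\ge1$. By (3.2), $\operatorname{ord}D\phi=\operatorname{ord}\phi-\epsilon$ whenever $\operatorname{ord}\phi\ne0$. If $V$ has a pole, then $p$ has a pole of higher order. If $p$ has a pole, then $Dp$ has a pole of higher order than $p$, $H=O(p)$, $V$ and $z$. This contradicts (3.1), so $V$ and $p$ are finite.

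If $p(P)\neq0$, then $\operatorname{ord}(p\,D\tau)\le0$. If $p(P)=0$, then $u$ has a pole, say of order $n$. In that case $\operatorname{ord}p=(N-1)n$ and, by (3.1), $\operatorname{ord}Dp=\operatorname{ord}H=-n$. Thus $\epsilon=Nn$, and $\operatorname{ord}(p\,D\tau)=1-n\le0$. In both cases $d\tau/(p\,D\tau)$ is regular. By (3.2), so is
$$\frac{dV}{p}=(p-\delta V)\,\frac{d\tau}{p\,D\tau}.$$

(ii) At a fixed point, (3.2) gives $D\phi=O(\phi)$, and $(D\phi)(P)=D(\phi(P))$ when $\phi$ is finite. If $V$ is finite, then so are $p$, $Dp$ and, by (3.1), $H$. Hence $u$ is finite and $p(P)\ne0$.

(iii) We have $p=O(V)$ and $Dp=O(p)$. If $p$ has a pole, then $u(P)=c$ is critical and $H=O(p)$. So $V=O(p)$ by (3.1), and $\rho$ is finite and nonzero. Divide (3.1) by $V$, use $Dp/V=D(p/V)+(p/V)^2$, and evaluate at $P$. This gives $D\rho+\chi_c(\rho)=0$.

If $p$ is finite, then $H$ has a pole of order $n$ and $u(P)$ is not critical. So $u$ has a pole of order $n$. ∎

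*Proof of Lemma 3.4.* (i) The first claim holds because $dV/V$ has a simple pole with residue $-n$. Suppose now that $\rho=\gamma$. Put
$$\zeta=-\frac1{\chi_c(m)},\qquad V_0=\zeta z+\frac{\kappa c}{\ell}\in K,\qquad w=V-V_0 .$$
Since $H=B(c)p+\kappa c+o(1)$, equation (3.1) gives $\chi_c(D)w=o(1)$. Moreover,
$$p=Dw+m\zeta z,\qquad dV=dw,\qquad (Dw/w)(P)=\gamma .$$
Expanding $1/p$, we obtain
$$\omega=\ell\,\frac{w\,dw}{Dw}+\Big(\frac{\ell V_0-z}{\gamma}-\frac{\ell m\zeta z}{\gamma^2}+o(1)\Big)\frac{dw}{w}.$$
Using $\ell=-\gamma\gamma^*$ and $\chi_c(m)=(m-\gamma)(m-\gamma^*)$, we compute
$$\frac{\ell\zeta-1}{\gamma}-\frac{\ell m\zeta}{\gamma^2}=-\frac{\gamma^*}{\gamma(m-\gamma^*)}-\frac1\gamma=-\frac{m}{\ell+m\gamma}.$$
Hence
$$\operatorname{Res}_P\omega=\frac{nm}{\ell+m\gamma}\,z-\frac{n\kappa c}{\gamma}+\ell\operatorname{Res}_P\frac{w\,dw}{Dw}.\tag{A.1}$$

To treat the last term, define $w_1,w_2\in F$ by $w=w_1+w_2$ and $Dw=\gamma w_1+\gamma^*w_2$. Then $w_1$ has a pole of order $n$, the ratio $\theta=w_2/w_1$ vanishes at $P$, and
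$$Dw_1=\gamma w_1+o(1),\qquad Dw_2=\gamma^*w_2+o(1),\qquad D\theta=(\gamma^*-\gamma)\theta+o(1/w_1).\tag{A.2}$$
Since $w/Dw=(1+\theta)/(\gamma+\gamma^*\theta)$, the last residue in (A.1) is a finite $\mathbb C$-linear combination of
$$I_j=\operatorname{Res}_P(\theta^j\,dw_1),\qquad J_j=\operatorname{Res}_P(\theta^j\,dw_2),\qquad j\ge0 .$$

For all $\phi,\psi\in F$,
$$D\operatorname{Res}_P(\phi\,d\psi)=\operatorname{Res}_P\big(D\phi\,d\psi+\phi\,d(D\psi)\big).$$
Indeed, in (3.2) the part $\delta$ produces the left side, and the other part produces the exact form $d(\phi\,D\tau\,\partial_\tau\psi)$. Apply this identity to $I_j$ and $J_j$. The error terms in (A.2) contribute only regular forms, because $dw_1/w_1$ and $dw_2/w_1$ have at most simple poles. With $s_j=\gamma+j(\gamma^*-\gamma)$, we get
$$DI_j=s_jI_j,\qquad DJ_j=s_{j+1}J_j .$$
Thus $I_j\in\mathbb Ce^{s_jy}$ and $J_j\in\mathbb Ce^{s_{j+1}y}$. By (N1), no $s_j$ equals $m$, and (A.1) has the required form.

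(ii) Put $p_1=Dp$. The point is fixed and $p$ vanishes there, so $p_1$ and $Dp_1$ vanish too. The first-order condition gives $DH=B(u)p_1$ and $H/p=B(u)-uB'(u)$. Differentiating (3.1) gives
$$B(u)p_1=\ell p-mz-Dp_1=-mz+o(1).$$
Hence
$$\frac{Hp_1}{p}=\Big(1-\frac{uB'(u)}{B(u)}\Big)B(u)p_1=(N-1)mz+o(1).$$
Since $H$ has a pole, $p_1/p$ vanishes at $P$.

For $\psi$ finite at $P$, the identity $d(\psi p)/p=d\psi+\psi\,dp/p$ gives
$$\operatorname{Res}_P\frac{d(\psi p)}{p}=(N-1)n\,\psi(P).\tag{A.3}$$
Because $\ell V-z=H+p_1$ and $dz=0$, we have
$$\ell\,\frac{dV}{p}=\frac{dH}{p}+\frac{dp_1}{p},\qquad \ell\,\omega=\frac{H\,dH}{p}+\frac{d\big(Hp_1+\frac12p_1^2\big)}{p}.$$
The forms $dH/p$ and $H\,dH/p$ are rational in $u$ with complex coefficients, so their residues at $P$ lie in $\mathbb C$. Apply (A.3) first with $\psi=p_1/p$, which vanishes at $P$. Then apply it with $\psi=(Hp_1+\frac12p_1^2)/p$, whose value at $P$ is $(N-1)mz$. This proves both claims. ∎

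## References

[1] M. Brachetta and C. Ceci. A stochastic control approach to public debt management. *Math. Financ. Econ.* 16, 2022.

[2] A. Cadenillas and R. Huamán-Aguilar. Explicit formula for the optimal government debt ceiling. *Ann. Oper. Res.* 247, 2016.

[3] G. Casale and J.-A. Weil. Galoisian methods for testing irreducibility of order two nonlinear differential equations. arXiv:1504.08134.

[4] C. Ceci and L. Semerari. Explicit solution to a government debt reduction problem: a stochastic control approach. arXiv:2512.15296.

[5] C. De Coster and P. Habets. *Two-Point Boundary Value Problems: Lower and Upper Solutions.* Elsevier, 2006.

[6] M. DeVilbiss and J. Freitag. Generic differential equations are strongly minimal. arXiv:2106.02627.

[7] G. Ferrari. On the optimal management of public debt: a singular stochastic control problem. *SIAM J. Control Optim.* 56, 2018.

[8] G. Ferrari and N. Rodosthenous. Optimal control of debt-to-GDP ratio in an $N$-state regime switching economy. *SIAM J. Control Optim.* 58, 2020.

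[9] J. Freitag. Not Pfaffian. arXiv:2109.09230.

[10] J. Freitag, R. Jaoui, D. Marker and J. Nagloo. On the equations of Poizat and Liénard. arXiv:2201.03838.

[11] A. Lins Neto. Algebraic solutions of polynomial differential equations and foliations in dimension two. In *Holomorphic Dynamics*, Lecture Notes in Math. 1345. Springer, 1988.

[12] K. Nishioka. A note on the transcendency of Painlevé's first transcendent. *Nagoya Math. J.* 109, 1988.

[13] J.-P. Serre. *Algebraic Groups and Class Fields.* Springer, 1988.

[14] H. Umemura. Second proof of the irreducibility of the first differential equation of Painlevé. *Nagoya Math. J.* 117, 1990.

[15] M. van der Put and M. F. Singer. *Galois Theory of Linear Differential Equations.* Springer, 2003.

[16] Witsenhausen's counterexample: the optimal controller is either linear or has no closed form. arXiv:2612.45026.

[17] A. K. Zvonkin. A transformation of the phase space of a diffusion process that removes the drift. *Math. USSR Sb.* 22, 1974.
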